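# A short proof of an a priori error estimate for parabolic optimal control with state constraints pointwise in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error estimate of Meidner, Rannacher, and Vexler for distributed control of the heat equation with finite control bounds and a bound on a weighted spatial mean of the state at every time. The discretization is cG(1)dG(0) with cellwise constant controls. Under their hypotheses (a convex polygonal or polyhedral domain, shape regular meshes, a Slater point, a source in $L^\infty(0,T;L^2)$, and an initial value in $H^2\cap H_0^1$), we give a short proof of their bound, which is of order $k^{1/2}+h$ up to logarithms. The proof uses no Lagrange multipliers, adjoint equations, or smoothness of the optimal control. It also removes their conditions on the ratios and the minimal size of the time steps.

**Key words.** optimal control, heat equation, state constraints, Slater condition, finite elements, a priori error estimates

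**AMS subject classifications.** 49M25, 65M15, 65M60

## 1. Introduction

The subject of this paper is the discretization of the following problem:

$$\text{Minimize } J(q,u):=\frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Omega q^2\,dx\,dt, \tag{1.1a}$$

where the state $u$ and the control $q$ are coupled by

$$\partial_tu-\Delta u=f+q\ \text{ in }(0,T)\times\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0, \tag{1.1b}$$

and must satisfy

$$q_a\le q\le q_b\ \text{ a.e.},\qquad \int_\Omega u(t,x)\,\omega(x)\,dx\le b\quad\text{for all }t\in[0,T]. \tag{1.1c}$$

Meidner, Rannacher, and Vexler [14] approximate the state by the dG(0) method in time and by (bi-/tri-)linear elements in space, and the control by cellwise constants. Let $k$ and $h$ be the largest time step and cell diameter. Their main result [14, Theorem 6.1] bounds the distance between the continuous and discrete optimal pairs in the norm $\|\cdot\|_I$ of $L^2((0,T)\times\Omega)$:

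$$\sqrt\alpha\,\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\Big\{k^{\frac12}\Big(\ln\frac Tk\Big)^{\frac14}+h\Big(\ln\frac Tk\Big)^{\frac12}+\frac h{\sqrt\alpha}\Big\}. \tag{1.2}$$

Their proof compares the optimality systems of four problems, one continuous and three discrete. It needs uniform bounds for three families of multipliers, stability of the discrete adjoint states, and spatial regularity of an intermediate optimal control. The underlying $L^\infty(0,T;L^2(\Omega))$ estimates for the state come from a chain of weighted energy and duality arguments in the manner of Luskin and Rannacher [13].

The closest later work known to us is that of Leykekhman, Vexler, and Wagner [10] on the transient Stokes equations. They also allow infinite control bounds, and they estimate the control error by $C\alpha^{-1/2}\ln(T/k)(k^{1/2}+h)$. They too work with optimality systems and an intermediate discrete problem. Their state estimates come from Behringer, Leykekhman, and Vexler [1] and rest on discrete maximal parabolic regularity, cf. [9]. For related problems with purely time-dependent controls see Ludovici and Wollner [12] and Ludovici, Neitzel, and Wollner [11]. Constraints that are pointwise in space as well are treated by Deckelnick and Hinze [4] and by Christof and Vexler [2].

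Our aim is a short, complete proof of (1.2). Put $\ell(s):=\ln(1+T/s)$. Under the assumptions of [14] on the data and the spatial meshes, recalled in sections 2 and 3, we show

$$\sqrt\alpha\,\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\Big\{k^{\frac12}\ell(k)^{\frac14}+h\,\ell(h^2)^{\frac12}+\frac h{\sqrt\alpha}\Big\} \tag{1.3}$$

whenever the discrete problem is feasible, as it is for small $k$ and $h$. The time partition is arbitrary, and $C$ depends on $\alpha$ only through an upper bound. For $k\le T/4$, which is assumed in [14], the estimate (1.3) implies (1.2). Unlike (1.2), it does not deteriorate when $k\to0$ with $h$ fixed.

Two observations account for most of the simplification.

* Replacing a control by its cell averages lowers the cost by $\frac\alpha2\rho^2$, where $\rho$ is the projection error, and moves the discrete state by at most $Ch\rho$. Since $Ch\rho-\frac\alpha2\rho^2\le C^2h^2/(2\alpha)$ for every $\rho$, we never have to estimate $\rho$. Hence no smoothness of the optimal control is needed, and neither is the optimality system that would supply it.
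* On any time partition, the exact and the discrete Duhamel kernels of an eigenmode lie between the same two exponentials. The temporal error analysis thus reduces to one scalar integral.

We are not aware of an earlier use of these observations for this problem. The other ingredients are known. Comparing two control problems through feasible competitors goes back to Falk [5]. Meyer [15] developed this approach for state constraints, using a Slater point, the orthogonality of the control projection, and regularity of the optimal control; see also [11]. Lemma 4.1 is the classical nonsmooth data estimate, and its proof by a contour integral is in the tradition of Fujita and Mizutani [6]; see also Thomée [16]. The weighted Cauchy–Schwarz inequality that yields the square root of the logarithm is used in [14] as well. We prove all parabolic error estimates that we need. From finite element theory we import only the two stationary estimates (3.1) and (3.2).

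Sections 2 and 3 describe the continuous and the discrete problem. Section 4 estimates the error in the state equation, and section 5 proves (1.3) and (1.2).

## 2. Continuous problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a convex polygon or polyhedron. We write $I=(0,T)$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and $Q=L^2(I,H)$. The inner product of $H$ is $(\cdot,\cdot)$, and $\|\cdot\|$ denotes both its norm and the operator norm. The norms of $Q$ and $L^\infty(I,H)$ are $\|\cdot\|_I$ and $\|\cdot\|_\infty$.

**Assumption 1.** The data satisfy $f\in L^\infty(I,H)$, $u_0\in H^2(\Omega)\cap V$, $\hat u\in Q$, and $\omega\in H$. The numbers $q_a<q_b$ and $b$ are finite, and $0<\alpha\le\alpha_0$.

The number $\alpha_0$ is arbitrary and serves only to track the constants. The Dirichlet Laplacian $A=-\Delta$ is self-adjoint and positive definite in $H$, with domain $H^2(\Omega)\cap V$; see [7, Theorem 3.2.1.2]. Applying Duhamel's formula to $u-u_0$, we write the weak solution $u(q)\in C(\bar I,H)$ of (1.1b) as

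$$u(q)(t)=u_0+\int_0^te^{-(t-s)A}g(s)\,ds,\qquad g:=f+q-Au_0. \tag{2.1}$$

Set $G(v):=(v,\omega)$ and $Q_{\rm ad}:=\{q\in Q\mid q_a\le q\le q_b\text{ a.e.}\}$. Note that $\|g\|_\infty$ is bounded uniformly for $q\in Q_{\rm ad}$.

**Assumption 2** (Slater condition). Some $\tilde q\in Q_{\rm ad}$ satisfies $G(u(\tilde q))<b$ on $\bar I$.

By continuity, there is then a $\delta>0$ with

$$G(u(\tilde q))\le b-\delta\quad\text{on }\bar I. \tag{2.2}$$

We regard pairs $x=(q,u)$ as elements of the Hilbert space $Z=Q\times Q$ with norm

$$\|x\|_Z^2:=\alpha\|q\|_I^2+\|u\|_I^2 .$$

With $\hat x:=(0,\hat u)$ we have $J(x)=\frac12\|x-\hat x\|_Z^2$. Problem (1.1) asks for the minimizer of $J$ on

$$F:=\{(q,u(q))\mid q\in Q_{\rm ad},\ G(u(q))\le b\text{ on }\bar I\}.$$

This set is nonempty. It is convex and closed, because $q\mapsto u(q)$ is affine and continuous from $Q$ to $C(\bar I,H)$. The unique solution $\bar x=(\bar q,\bar u)$ is therefore the projection of $\hat x$ onto $F$. In particular $(x-\bar x,\bar x-\hat x)_Z\ge0$ for $x\in F$, that is,

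$$\tfrac12\|x-\bar x\|_Z^2\le J(x)-J(\bar x)\qquad\forall x\in F. \tag{2.3}$$

## 3. Discretization

### 3.1. Discretization of the state

Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$, and $k=\max_mk_m$. As in [14], $\mathcal T_h$ belongs to a family of conforming, shape regular quadrilateral or hexahedral meshes of $\Omega$, and $V_h\subset V$ is the associated space of (bi-/tri-)linear elements.

Below, $C$ denotes constants that depend only on $\Omega$, $T$, $f$, $u_0$, $\hat u$, $\omega$, $q_a$, $q_b$, $\delta$, $\alpha_0$, and the shape regularity.

Let $P_h\colon H\to V_h$ be the orthogonal projection. Define $A_h\colon V_h\to V_h$ by $(A_hv,\varphi)=(\nabla v,\nabla\varphi)$ for all $\varphi\in V_h$. The exact and the Galerkin solution operators of the Poisson problem, $S:=A^{-1}$ and $S_h:=A_h^{-1}P_h$, are bounded, self-adjoint, and nonnegative on $H$.

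We use two textbook facts; see, e.g., [3]. The first is the Aubin–Nitsche estimate on a convex domain,

$$\|S-S_h\|\le Ch^2. \tag{3.1}$$

The second is the cellwise Poincaré inequality for the operator $\Pi_h$ that takes the mean value on each cell,

$$\|\varphi-\Pi_h\varphi\|\le Ch\|\nabla\varphi\|\qquad\forall\varphi\in V. \tag{3.2}$$

For $g\in Q$ and $U_0\in H$, let $U[g,U_0]$ be the function on $(0,T]$ whose values $U_m\in V_h$ on $I_m$ solve

$$(U_m-U_{m-1},\varphi)+k_m(\nabla U_m,\nabla\varphi)=\int_{I_m}(g,\varphi)\,dt\qquad\forall\varphi\in V_h,\quad m=1,\dots,M. \tag{3.3}$$

The cG(1)dG(0) state of [14, (3.11)] is $u_{kh}(q):=U[f+q,u_0]$.

### 3.2. Discretization of the controls

Let $Q_d\subset Q$ consist of the functions that are constant on each $I_m\times K$, $K\in\mathcal T_h$. The orthogonal projection $\pi_d\colon Q\to Q_d$ takes averages, so $\pi_dQ_{\rm ad}=Q_d\cap Q_{\rm ad}$. The discrete problem [14, (3.20)] is to minimize $J$ on

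$$F_\sigma:=\{(q,u_{kh}(q))\mid q\in Q_d\cap Q_{\rm ad},\ G(u_{kh}(q))\le b\text{ on }(0,T]\}.$$

This set is closed and convex. If it is nonempty, there is a unique minimizer $\bar x_\sigma=(\bar q_\sigma,\bar u_\sigma)$.

## 4. Analysis of the discretization error for the state equation

Recall that $\ell(s)=\ln(1+T/s)$, and put

$$\varepsilon:=k\,\ell(k)^{\frac12}+h^2\ell(h^2).$$

Then $\varepsilon\to0$ as $k,h\to0$. Moreover, $\varepsilon\le2T$, since $\ell(s)\le T/s$ and $k\le T$. For $g\in L^\infty(I,H)$ we compare the three functions

$$v(t):=\int_0^te^{-(t-s)A}g(s)\,ds,\qquad v_h(t):=\int_0^te^{-(t-s)A_h}P_hg(s)\,ds,\qquad v_{kh}:=U[g,0].$$

### 4.1. The spatial error

**Lemma 4.1.** *For $t\in(0,T]$ we have $\|v(t)-v_h(t)\|\le Ch^2\ell(h^2)\|g\|_\infty$.*

*Proof.* Let $\Gamma$ consist of the two rays $re^{\pm3\pi i/4}$, $r\ge0$, oriented upwards. For $z\in\Gamma$ and $a\ge0$ we have $|1+za|\ge1/\sqrt2$. Hence $(1+zS)^{-1}$ and $(1+zS_h)^{-1}$ have norm at most $\sqrt2$ on the complexification of $H$. Further,

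$$\begin{aligned}(z+A)^{-1}-(z+A_h)^{-1}P_h&=S(1+zS)^{-1}-(1+zS_h)^{-1}S_h\\&=(1+zS_h)^{-1}(S-S_h)(1+zS)^{-1},\end{aligned}$$

and by (3.1) this operator has norm at most $Ch^2$.

Cauchy's formula $e^{-\tau\lambda}=\frac1{2\pi i}\int_\Gamma e^{\tau z}(z+\lambda)^{-1}dz$ holds for $\tau,\lambda>0$. Applying it to the eigenvalues of $A$ and $A_h$ gives

$$\|e^{-\tau A}-e^{-\tau A_h}P_h\|\le Ch^2\int_0^\infty e^{-\tau r/\sqrt2}\,dr\le\frac{Ch^2}\tau .$$

The left-hand side is also at most $2$, and so it is at most $Ch^2/(\tau+h^2)$. Integration over $0<\tau<T$ proves the lemma. ∎

### 4.2. The temporal error

**Lemma 4.2.** *For $t\in(0,T]$ we have $\|v_h(t)-v_{kh}(t)\|\le Ck\,\ell(k)^{1/2}\|g\|_\infty$.*

*Proof.* Fix $t\in I_m$. Let $(\phi_i)$ be an orthonormal basis of $V_h$ with $A_h\phi_i=\lambda_i\phi_i$, and put $g_i(s):=(g(s),\phi_i)$. Solving the recursion (3.3) with $\varphi=\phi_i$, we find

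$$(v_h(t)-v_{kh}(t),\phi_i)=\int_0^{t_m}E_{\lambda_i}(s)\,g_i(s)\,ds, \tag{4.1}$$

where

$$E_\lambda(s):=\mathbf 1_{\{s<t\}}e^{-\lambda(t-s)}-r_\lambda(s),\qquad r_\lambda(s):=\prod_{j=l}^m\frac1{1+k_j\lambda}\quad\text{for }s\in I_l.$$

We claim that

$$\int_0^{t_m}(|t-s|+k)\,E_\lambda(s)^2\,ds\le Ck^2\qquad\text{uniformly in }\lambda>0. \tag{4.2}$$

On $(t,t_m)$ we have $|E_\lambda|\le1$, so this interval contributes at most $2k^2$.

Now let $s<t$ with $s\in I_l$, and put $\tau:=t-s$ and $\nu:=\lambda/(1+k\lambda)$. The inequalities $a/(1+a)\le\ln(1+a)\le a$ for $a\geq 0$ give

$$e^{-k_j\lambda}\le(1+k_j\lambda)^{-1}\le e^{-k_j\nu}.$$

Since $\tau\le k_l+\dots+k_m\le\tau+2k$ and $\nu\le\lambda$, both $r_\lambda(s)$ and $e^{-\lambda\tau}$ lie in the interval $[e^{-\lambda(\tau+2k)},\,e^{-\nu\tau}]$. Using $\lambda-\nu=k\lambda\nu$ and $\min\{1,k\lambda\}\le2k\nu$, we obtain

$$\begin{aligned}|E_\lambda(s)|&\le e^{-\nu\tau}\big(1-e^{-k\lambda(2+\nu\tau)}\big)\\&\le\min\{1,k\lambda\}\,(2+\nu\tau)\,e^{-\nu\tau}\le2k\nu\,(2+\nu\tau)\,e^{-\nu\tau}.\end{aligned}$$

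Substituting $a=\nu\tau$, we see that $(0,t)$ contributes at most

$$4k^2\int_0^\infty(a+k\nu)(2+a)^2e^{-2a}\,da\le Ck^2,$$

because $k\nu\le1$. This proves (4.2).

Finally, apply the Cauchy–Schwarz inequality with weight $|t-s|+k$ to (4.1) and sum over $i$. By (4.2) and Bessel's inequality,

$$\|v_h(t)-v_{kh}(t)\|^2\le Ck^2\int_0^{t_m}\frac{\|g(s)\|^2}{|t-s|+k}\,ds\le Ck^2\ell(k)\|g\|_\infty^2.\qquad∎$$

### 4.3. The total error with a projected control

The following estimate is all that section 5 needs to know about the discretization error in the state.

**Theorem 4.3.** *Under Assumption 1, every $q\in Q_{\rm ad}$ satisfies*

$$\eta(q):=\sup_{0<t\le T}\|u(q)(t)-u_{kh}(\pi_dq)(t)\|\le C\big\{\varepsilon+h\|q-\pi_dq\|_I\big\}. \tag{4.3}$$

*Proof.* Take $g=f+q-Au_0$, so that $u(q)=u_0+v$ by (2.1). The Ritz projection $u_{0h}:=S_hAu_0$ is a stationary solution of (3.3) with source $Au_0$. By (3.1), $\|u_0-u_{0h}\|\le Ch^2\|Au_0\|$. Linearity of (3.3) gives

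$$u_{kh}(\pi_dq)=u_{0h}+v_{kh}+w,\qquad w:=U[\pi_dq-q,\;u_0-u_{0h}].$$

We test the equation for $w$ with $2w_m$. Since $q-\pi_dq$ is orthogonal to $Q_d$, we may subtract $\Pi_hw_m$ on the right-hand side. Then (3.2) and Young's inequality yield

$$\begin{aligned}\|w_m\|^2-\|w_{m-1}\|^2+2k_m\|\nabla w_m\|^2&\le2\int_{I_m}(\pi_dq-q,\;w_m-\Pi_hw_m)\,dt\\&\le Ch^2\int_{I_m}\|q-\pi_dq\|^2\,dt+2k_m\|\nabla w_m\|^2.\end{aligned}$$

Summation over the time steps shows that

$$\max_m\|w_m\|\le\|u_0-u_{0h}\|+Ch\|q-\pi_dq\|_I.$$

The assertion now follows from the splitting

$$u(q)-u_{kh}(\pi_dq)=(u_0-u_{0h})+(v-v_h)+(v_h-v_{kh})-w$$

and Lemmas 4.1 and 4.2. Here we use that $h^2\le C\varepsilon$, which holds because $h\le\operatorname{diam}\Omega$. ∎

## 5. Error analysis for the optimal control problem

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Let the spatial meshes be as in subsection 3.1, and let the time partition be arbitrary. There are $k_0,h_0>0$, independent of $\alpha$, such that $F_\sigma\ne\emptyset$ for $k\le k_0$ and $h\le h_0$. Whenever $F_\sigma\neq\emptyset$,*

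$$\sqrt\alpha\,\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\Big\{k^{\frac12}\ell(k)^{\frac14}+h\,\ell(h^2)^{\frac12}+\frac h{\sqrt\alpha}\Big\}. \tag{5.1}$$

*If in addition $k\le T/4$, then (1.2) holds.*

We first construct a feasible competitor for each of the two problems and then compare costs.

### 5.1. Feasible competitors

For $q\in Q_{\rm ad}$ write

$$x(q):=(q,u(q)),\qquad x_\sigma(q):=(\pi_dq,u_{kh}(\pi_dq)).$$

Both maps are affine, and (2.1) and (4.3) give

$$\|x(q)\|_Z+\|x_\sigma(q)\|_Z\le C\qquad\forall q\in Q_{\rm ad}. \tag{5.2}$$

Since $\eta(\tilde q)\le C(\varepsilon+h)$, we can choose $k_0,h_0>0$ such that $\|\omega\|\eta(\tilde q)\le\delta/2$ for $k\le k_0$ and $h\le h_0$. On such meshes, (2.2) implies

$$G(u_{kh}(\pi_d\tilde q))\le b-\tfrac12\delta\quad\text{on }(0,T]. \tag{5.3}$$

In particular $x_\sigma(\tilde q)\in F_\sigma$, which proves the first assertion of the theorem.

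**Lemma 5.2.** *Let $k\le k_0$ and $h\le h_0$, and put $\rho:=\|\bar q-\pi_d\bar q\|_I$. There are $y\in F$ and $y_\sigma\in F_\sigma$ with*

$$\|y-\bar x_\sigma\|_Z\le C\varepsilon,\qquad\|y_\sigma-(\pi_d\bar q,\bar u)\|_Z\le C(\varepsilon+h\rho). \tag{5.4}$$

*Proof.* For $\gamma\ge0$ let $\theta(\gamma):=\gamma/(\gamma+\delta/2)\in[0,1)$. Then

$$\theta(\gamma)\le2\gamma/\delta,\qquad\big(1-\theta(\gamma)\big)(b+\gamma)+\theta(\gamma)\big(b-\tfrac12\delta\big)=b. \tag{5.5}$$

(i) Since $\pi_d\bar q_\sigma=\bar q_\sigma$, Theorem 4.3 gives $\eta(\bar q_\sigma)\le C\varepsilon$. Put $\gamma:=\|\omega\|\eta(\bar q_\sigma)$ and $\theta:=\theta(\gamma)$. Feasibility of $\bar x_\sigma$ implies $G(u(\bar q_\sigma))\le b+\gamma$ on $(0,T]$, and by continuity on $\bar I$. By (2.2) and (5.5),

$$y:=(1-\theta)\,x(\bar q_\sigma)+\theta\,x(\tilde q)\in F.$$

Moreover, (5.2) gives

$$\|y-\bar x_\sigma\|_Z\le C\theta+\|x(\bar q_\sigma)-\bar x_\sigma\|_Z\le C\theta+\sqrt T\,\eta(\bar q_\sigma)\le C\varepsilon.$$

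(ii) Theorem 4.3 gives $\eta(\bar q)\le C(\varepsilon+h\rho)$. This time put $\gamma:=\|\omega\|\eta(\bar q)$ and $\theta:=\theta(\gamma)$. Feasibility of $\bar x$ implies $G(u_{kh}(\pi_d\bar q))\le b+\gamma$ on $(0,T]$. By (5.3) and (5.5),

$$y_\sigma:=(1-\theta)\,x_\sigma(\bar q)+\theta\,x_\sigma(\tilde q)\in F_\sigma.$$

As before,

$$\|y_\sigma-(\pi_d\bar q,\bar u)\|_Z\le C\theta+\sqrt T\,\eta(\bar q)\le C(\varepsilon+h\rho).\qquad∎$$

### 5.2. Comparison of the costs

*Proof of Theorem 5.1.* Suppose first that $k\le k_0$ and $h\le h_0$. By (5.2), all pairs in (5.4) lie in a ball of radius $C$ in $Z$. On this ball, $J=\frac12\|\cdot-\hat x\|_Z^2$ is Lipschitz continuous with constant $C$. We use in turn (2.3), the first bound in (5.4), the optimality of $\bar x_\sigma$, and the second bound in (5.4):

$$\begin{aligned}\tfrac12\|y-\bar x\|_Z^2&\le J(y)-J(\bar x)\\&\le J(\bar x_\sigma)-J(\bar x)+C\varepsilon\\&\le J(y_\sigma)-J(\bar x)+C\varepsilon\\&\le J(\pi_d\bar q,\bar u)-J(\bar q,\bar u)+C(\varepsilon+h\rho).\end{aligned}$$

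By the Pythagorean identity,

$$J(\pi_d\bar q,\bar u)-J(\bar q,\bar u)=\tfrac\alpha2\big(\|\pi_d\bar q\|_I^2-\|\bar q\|_I^2\big)=-\tfrac\alpha2\rho^2 .$$

Consequently,

$$\tfrac12\|y-\bar x\|_Z^2\le C\varepsilon+Ch\rho-\tfrac\alpha2\rho^2\le C\varepsilon+\frac{C^2h^2}{2\alpha}.$$

Together with $\|y-\bar x_\sigma\|_Z\le C\varepsilon$ and $\varepsilon\le2T$, this gives

$$\|\bar x-\bar x_\sigma\|_Z\le C\big(\sqrt\varepsilon+h/\sqrt\alpha\big),$$

which implies (5.1).

Suppose next that $F_\sigma\ne\emptyset$ but $k>k_0$ or $h>h_0$. Then $\varepsilon$ is bounded below by a positive constant, whereas $\|\bar x-\bar x_\sigma\|_Z\le C$ by (5.2). So (5.1) holds in this case too.

It remains to derive (1.2). From $1+T/h^2\le(1+T/k)(1+k/h^2)$ we obtain $h^2\ell(h^2)\le h^2\ell(k)+k$, and hence

$$h\,\ell(h^2)^{\frac12}\le h\,\ell(k)^{\frac12}+k^{\frac12}.$$

For $k\le T/4$ we have $1\le\ell(k)\le2\ln(T/k)$. Thus the right-hand side of (5.1) is at most a constant multiple of that of (1.2). ∎
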